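# MULTILEVEL REDUCTION OF NONSYMMETRIC ELLIPTIC PROBLEMS: FAILURE OF QUASI-ORTHOGONALITY AND A STABLE ALTERNATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims. The first is to show that the splitting of a function into differences of nested finite element approximations can be unstable for coercive elliptic problems whose nonsymmetric part is of principal order. For the Laplacian on a square, with an oblique derivative condition of large constant strength $\sigma$, we construct shape-regular, locally refined meshes on which the energies of $n$ successive differences add up to at least $c_\sigma n^{1-C/\sigma}$. On uniform meshes, growth arbitrarily close to linear occurs for suitable bounded measurable coefficients, and the sum can diverge for a continuous nonsymmetric coefficient arbitrarily close to the identity. The second aim is to analyze the splitting obtained by eliminating the levels in the opposite order. For quasi-uniform, geometrically refined subspaces with a sufficiently fine initial mesh, it is stable if and only if the operator has Kato's square root property. Its stability for elliptic problems therefore requires no regularity of the solutions.

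## 1. Introduction

Bramble, Leyk, and Pasciak [5] reduce a nonsymmetric or indefinite finite element problem to a coarse-grid problem and a well-conditioned problem on the $L^2$ complement of the coarse space. Their theory does not require the nonsymmetric part to be of lower order, and their main illustration of this is the oblique derivative problem. We ask whether the reduction can be repeated over arbitrarily many levels without loss of stability.

Let $\mathcal S$ be a real Hilbert space with norm $\|\cdot\|_1$, densely and continuously imbedded in a space $L^2$ with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $A$ be a bounded bilinear form on $\mathcal S$, and consider the problem
$$A(u,\phi)=(f,\phi)\quad\text{for all }\phi\in\mathcal S. \tag{1.1}$$
Let $u_k=P_ku$ be the Galerkin approximations in finite-dimensional subspaces $\mathcal S_0\subset\mathcal S_1\subset\cdots$. Repeated coarse-grid reduction splits $u$ into $u_0$ and the differences $u_{k+1}-u_k$. If $A$ is symmetric and positive definite, these are $A$-orthogonal, and so
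$$\sum_k\|u_{k+1}-u_k\|_1^2\le C\|u\|_1^2. \tag{1.2}$$

Inequalities of this kind, known as quasi-orthogonality, are basic to the theory of adaptive methods [6]. Approximate versions hold when the nonsymmetric part is of lower order [9, 15]. Feischl connected the general case with the boundedness of $LU$ factorizations [7]. He later proved that for any uniformly stable Galerkin method, $n$ successive terms in (1.2) add up to $O(n^{1-\delta})\|u\|_1^2$ for some $\delta>0$ [8]; see also [10, 11]. In an abstract Hilbert space, uniform boundedness of the projections cannot give (1.2), since conditional bases exist [3]. Differential operators and finite element spaces have far more structure, and we know of no earlier example of this kind in which (1.2) fails.

We give three such examples, all coercive and all with piecewise linear elements on the unit square.

1. For the Laplacian with an oblique derivative condition of large constant strength $\sigma$, which is Example 3 of [5], the exponent $\delta$ is at most $C/\sigma$ on suitable shape-regular, locally refined meshes (Theorem 4.1).
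2. On uniform meshes, $\delta$ can be arbitrarily small for the oblique derivative problem with a suitable bounded measurable scalar coefficient (Theorem 5.1).
3. On uniform meshes, (1.2) fails for a Dirichlet problem with a continuous nonsymmetric coefficient arbitrarily close to the identity (Theorem 5.2).

Thus no positive exponent $\delta$ serves for all elliptic problems, even those with constant coefficients. The examples do not contradict the optimality theory of adaptive algorithms, for which the bound of [8] suffices.

There is a second way to use the $L^2$ complements of [5], namely to eliminate them first. On two levels this is the decomposition of Målqvist and Peterseim [14], used for indefinite problems in [18]. Multilevel versions are due to Owhadi [17] for symmetric positive definite problems and to Hauck and Peterseim [12] for the Helmholtz equation. We show that for quasi-uniform, geometrically refined subspaces, its stability is equivalent to Kato's square root property (Theorem 3.1). By the solution of the Kato problem [1, 4], it is stable for the very equations and subspaces of examples 2 and 3. In one dimension, a link between operator-adapted wavelets and the square root problem goes back to Auscher and Tchamitchian [2].

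The two reductions are described in §§2 and 3. The oblique derivative problem on locally refined meshes is treated in §4, and uniform meshes in §5. Two approximation lemmas are proved in the Appendix. The letters $c$ and $C$ denote generic positive constants, always independent of the number of levels.

## 2. Repeated coarse-grid reduction

In this section $A$ is coercive, so that the projections $P_k$ are uniformly bounded. We measure the failure of (1.2) by
$$\Lambda(n)=\sup_{m\ge0}\ \sup_{\|u\|_1=1}\ \sum_{k=m}^{m+n-1}\|P_{k+1}u-P_ku\|_1^2. \tag{2.1}$$
Trivially $\Lambda(n)\le Cn$. The theorem of [8] gives $\Lambda(n)\le Cn^{1-\delta}$, while (1.2) says that $\Lambda$ is bounded.

*Remark 2.1.* We recall from [8, Lemma 9] the link with Gaussian elimination. Suppose that $A(v,v)\ge\|v\|_1^2$. Choose an $\mathcal S$-orthonormal basis of $\mathcal S_n$ whose successive blocks extend a basis of $\mathcal S_{k-1}$ to one of $\mathcal S_k$. Let $\mathbf M=\mathbf L\mathbf U$ be the block factorization of the stiffness matrix, with identity blocks on the diagonal of $\mathbf L$.

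The coefficient vector of $u_k-u_{k-1}$ is $\mathbf M_k^{-1}y_k$. Here $\mathbf M_k$ is the stiffness matrix of $\mathcal S_k$, and $y_k$ is the $k$th block of $\mathbf Uu_n$, extended by zero. Since $\|\mathbf M_k^{-1}\|\le1$,
$$\sum_{k=1}^n\|u_k-u_{k-1}\|_1^2\le\|\mathbf U\|^2\|u_n\|_1^2. \tag{2.2}$$

*Remark 2.2.* Uniform refinement and elliptic regularity together imply (1.2) by a standard argument. Let the $\mathcal S_k$ be piecewise linear spaces on quasi-uniform meshes of size $2^{-k}$. Assume that for some $\gamma\in(0,1/2)$,
$$\|(I-P_k)v\|_{H^{1-\gamma}}\le C2^{-\gamma k}\|v\|_1,$$
and that the same holds for the projections $P_k^*$ of the adjoint form. For $w_k$ in the range of $P_k^*-P_{k-1}^*$ and $j<k$, the inverse inequality gives
$$|(w_j,w_k)_{H^1}|\le C\|w_j\|_{H^{1+\gamma}}\|w_k\|_{H^{1-\gamma}}\le C2^{-\gamma(k-j)}\|w_j\|_1\|w_k\|_1.$$
Hence $\|\sum w_k\|_1^2\le C\sum\|w_k\|_1^2$. Take $d_k=u_k-u_{k-1}$ and $w_k=(P_k^*-P_{k-1}^*)d_k$. Then $\sum A(d_k,d_k)=A(u,\sum w_k)$, and (1.2) follows. Sections 4 and 5 show that neither hypothesis can be omitted.

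## 3. Reduction in the opposite order

In this section $A$ may be indefinite. We assume the Gårding inequality
$$A(v,v)\ge c_0\|v\|_1^2-c_1\|v\|^2\quad\text{for all }v\in\mathcal S, \tag{3.1}$$
with $c_0>0$ and $c_1\ge0$. Let $Q_k$ be the $L^2$ projection onto $\mathcal S_k$, and let $h_k=2^{-k}h_0$. We also assume that
$$\|(I-Q_k)v\|\le C_Qh_k\|v\|_1,\qquad\|Q_kv\|_1\le C_Qh_k^{-1}\|v\|\quad\text{for all }v\in\mathcal S, \tag{3.2}$$
$$c_1C_Q^2h_0^2\le c_0/2. \tag{3.3}$$
Condition (3.3) involves neither regularity nor the norm of the solution operator, and it is void for coercive forms.

Set $\mathcal S_k^\perp=\{v\in\mathcal S:Q_kv=0\}$. By (3.1)–(3.3), $A(v,v)\ge\frac12c_0\|v\|_1^2$ on each of these decreasing spaces. We may therefore define uniformly bounded projections $G_k$ by
$$v-G_kv\in\mathcal S_k^\perp,\qquad A(G_kv,\phi)=0\quad\text{for all }\phi\in\mathcal S_k^\perp. \tag{3.4}$$
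They satisfy $G_jG_k=G_{\min(j,k)}$. Put $\Delta_0=G_0$ and $\Delta_k=G_k-G_{k-1}$, and define $\Delta_k^*$ in the same way from the adjoint form. Then $A(\Delta_kv,w)=A(v,\Delta_k^*w)$, so (1.1) separates into the finite-dimensional problems
$$A(\Delta_ku,\phi)=(f,\phi)\quad\text{for all }\phi\in\Delta_k^*\mathcal S. \tag{3.5}$$
For $k\ge1$ these are uniformly well posed. Indeed, every $d\in\Delta_k\mathcal S$ lies in $\mathcal S_{k-1}^\perp$, and so $A(d,\Delta_k^*d)=A(d,d)\ge\frac12c_0\|d\|_1^2$.

Let $\mathcal L$ be the operator in $L^2$ associated with $A(\cdot,\cdot)+c_1(\cdot,\cdot)$. Its complexification is invertible and maximal accretive, and its domain $\mathcal D(\mathcal L)$ is dense in $\mathcal S$.

**Theorem 3.1.** *Assume (3.1)–(3.3). Every $v\in\mathcal S$ equals $\sum_k\Delta_kv$, with convergence in $\mathcal S$, and*
$$c\|\mathcal L^{1/2}v\|^2\le\sum_{k\ge0}\|\Delta_kv\|_1^2\le C\|\mathcal L^{1/2}v\|^2, \tag{3.6}$$
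*where the outer terms are infinite if $v\notin\mathcal D(\mathcal L^{1/2})$. Consequently,*
$$c\|v\|_1^2\le\sum_{k\ge0}\|\Delta_kv\|_1^2\le C\|v\|_1^2\quad\text{for all }v\in\mathcal S \tag{3.7}$$
*holds if and only if $\mathcal D(\mathcal L^{1/2})=\mathcal S$. The constants may depend on $h_0$.*

*Proof.* Let
$$K(t,v)=\inf_{w\in\mathcal D(\mathcal L)}\big(\|v-w\|+t\|\mathcal Lw\|\big).$$
By a theorem of Lions [13] on maximal accretive operators, $\mathcal D(\mathcal L^{1/2})$ is the interpolation space $(L^2,\mathcal D(\mathcal L))_{1/2,2}$. Thus $\|\mathcal L^{1/2}v\|^2$ is equivalent to $\sum_{k\ge0}h_k^{-2}K(h_k^2,v)^2$.

For $w\in\mathcal D(\mathcal L)$ and $e=w-G_kw$, we have
$$\tfrac12c_0\|e\|_1^2\le A(w,e)=(\mathcal Lw-c_1w,e)\le Ch_k\|\mathcal Lw\|\,\|e\|_1.$$
It follows that $\|\Delta_kw\|_1\le Ch_k\|\mathcal Lw\|$ and, by density, that $G_kv\to v$ for every $v\in\mathcal S$. Since $G_k=G_kQ_k$, (3.2) also gives $\|\Delta_kv\|_1\le Ch_k^{-1}\|v\|$. Hence $\|\Delta_kv\|_1\le Ch_k^{-1}K(h_k^2,v)$, which proves the upper bound in (3.6).

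Next let $d_k=\Delta_kv$. Then $\|d_k\|\le Ch_k\|d_k\|_1$. This follows from $d_k\in\mathcal S_{k-1}^\perp$ if $k\ge1$, and is trivial if $k=0$. By (3.4) and (3.2),
$$|A(d_k,\phi)|=|A(d_k,Q_k\phi)|\le Ch_k^{-1}\|d_k\|_1\|\phi\|.$$
So $d_k\in\mathcal D(\mathcal L)$ and $\|\mathcal Ld_k\|\le Ch_k^{-1}\|d_k\|_1$. Taking $w=\sum_{k\le j}d_k$ in the definition of $K$, we obtain
$$h_j^{-1}K(h_j^2,v)\le C\sum_k2^{-|j-k|}\|d_k\|_1.$$
Young's inequality now gives the lower bound in (3.6).

If $\mathcal D(\mathcal L^{1/2})=\mathcal S$, the two norms are equivalent by the closed graph theorem, and (3.7) follows. Conversely, (3.6) and (3.7) make $\mathcal S$ a closed subspace of $\mathcal D(\mathcal L^{1/2})$. It contains the dense subspace $\mathcal D(\mathcal L)$, so the two spaces coincide. ∎

We apply this on a plane Lipschitz polygon $\Omega$. Let $\mathcal S$ consist of the functions in $H^1(\Omega)$ which vanish on a union $\Gamma_D$ of closed sides, and let
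$$A(u,v)=\int_\Omega\big(a\nabla u\cdot\nabla v+(b\cdot\nabla u)v+b_0uv\big)+\int_{\partial\Omega}\Big(\beta u+\sigma\frac{\partial u}{\partial t}\Big)v. \tag{3.8}$$
Here $a,b,b_0,\beta$ are bounded and measurable, and $\sigma$ is Lipschitz on $\overline\Omega$. The matrix $a$ is uniformly positive definite but need not be symmetric.

**Corollary 3.1.** *Let the $\mathcal S_k$ be the piecewise linear spaces on the uniform refinements of a quasi-uniform triangulation satisfying (3.3). Then (3.7) holds for the form (3.8).*

*Proof.* The estimates (3.2) are standard. By Green's formula, the tangential term equals
$$\int_\Omega\big(u_y(\sigma v)_x-u_x(\sigma v)_y\big),$$
whose principal part is skew-symmetric. The functional $w\mapsto\int_{\partial\Omega}\beta w$ is bounded on $W^1_1(\Omega)$. It therefore equals $\int_\Omega(F\cdot\nabla w+gw)$ for some bounded $F$ and $g$, and we apply this with $w=uv$.

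Thus $A$ is an integral over $\Omega$ with bounded coefficients, and (3.1) holds. The square root theorem for mixed boundary conditions [4, Theorem 1.1] applies to such $\Omega$ and $\Gamma_D$. It states that the operator of a coercive second-order form on $\mathcal S$, with bounded measurable coefficients of all orders, satisfies $\mathcal D(\mathcal L^{1/2})=\mathcal S$.  ∎

*Remark 3.1.* If each problem (3.5) is solved in $\Delta_k\mathcal S$ with relative error $\eta$, the total error is at most $C\eta\|u\|_1$. The corollary concerns the splitting of $\mathcal S$ itself. We make no claim about discretizing (3.4) or about the cost of solving it.

## 4. The oblique derivative problem on locally refined meshes

From now on $\Omega=(0,1)^2$, $D(u,v)=\int_\Omega\nabla u\cdot\nabla v$, and $\|v\|_1=\|\nabla v\|$. We write $\|\cdot\|_\omega$ for the $L^2$ norm on a set $\omega$.

Let $\Gamma$ be the side $y=0$, identified with $(0,1)$, and let $\mathcal S$ consist of the $H^1$ functions vanishing on the other three sides. We consider
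$$A(u,v)=D(u,v)+\sigma\int_\Gamma u_xv\,dx \tag{4.1}$$
with constant $\sigma>0$. The boundary term is given by
$$\int_\Gamma u_xv\,dx=\int_\Omega(u_yv_x-u_xv_y). \tag{4.2}$$
Thus $A(v,v)=\|v\|_1^2$, and $A$ has norm at most $1+\sigma$. In this section a *mesh* is a conforming triangulation by right isosceles triangles, and all constants are independent of $\sigma$.

**Theorem 4.1.** *There are absolute positive constants $\sigma_0,C_0,c,C$ such that the following hold for the form (4.1) whenever $\sigma\ge\sigma_0$.*

(a) *There is a fixed $f\in C_0^\infty(\Omega)$ such that, for every power of two $n\ge8$, there are $n+1$ nested meshes, each with at most $Cn$ triangles, on which*
$$\|u_{k+1}-u_k\|_1\ge c\sigma^{-1}n^{-C_0/\sigma}\quad\text{for every }k=0,\dots,n-1. \tag{4.3}$$

(b) *There is an infinite nested sequence of meshes, with mesh size tending to zero, for which*
$$\Lambda(n)\ge c\sigma^{-2}n^{1-2C_0/\sigma}\quad\text{for all }n.$$
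*For this sequence and some $f\in C^\infty(\overline\Omega)$, we have $\sum_k\|u_{k+1}-u_k\|_1^q=\infty$ with $q=\sigma/(2C_0)$.*

The mechanism is the sawtooth mode of centered differences, which is known to travel upstream (cf. [19]). We shall show that it decays by only a fixed factor over $c\sigma$ nodes, however quickly the mesh size shrinks. A graded mesh therefore carries it to very small elements. Moving the tip of the graded region exposes it to $n$ successive refinements.

**The meshes.** Distances are measured in the maximum norm. Let $H\le1/16$ be a power of $1/2$, and set
$$h=\frac H{2n},\qquad z_k=\tfrac12+2kh,\qquad X_k=[\tfrac12,z_k]\times\{0\},\qquad0\le k\le n.$$
Start from the grid of closed squares of side $H$. Repeatedly quarter any square $Q$ of side $s>h$ with $\operatorname{dist}(Q,X_k)\le4s$. A resulting cell $Q$ of side $s$ satisfies
$$\operatorname{dist}(Q,X_k)>4s\ \text{ if }s>h,\qquad\operatorname{dist}(Q,X_k)\le9s\ \text{ if }s<H. \tag{4.4}$$
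If $Q$ touched a cell of side at most $s/4$, the second inequality would give $\operatorname{dist}(Q,X_k)\le10s/4$, contradicting the first. So the sides of neighboring cells differ by at most a factor of two.

Join the center of each cell to all cell corners on its boundary. This defines a mesh $\mathcal T_k$, and the meshes are nested because the $X_k$ increase. At most $CH/s$ squares of side $s$ are quartered, so $\mathcal T_k$ has at most $C(H^{-2}+n)$ triangles. The construction and (4.4) give the following facts.

- **(M1)** A triangle containing a point at distance $r\ge4h$ from $z_k$ has diameter at most $r/4$.
- **(M2)** For $0<r\le7H$, an edge on $\Gamma$ containing $z_k+r$ has length at least $r/10$.
- **(M3)** The interval $e_k=[z_k+10h,z_k+12h]$ is an edge of $\mathcal T_k$. In $\mathcal T_{k+1}$ it consists of exactly two edges.
- **(M4)** The triangle $\tau_*$ with base $[\frac12+6H,\frac12+7H]$ belongs to every $\mathcal T_k$.

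**The data.** Choose $f\in C_0^\infty(\tau_*)$ so that
$$(f,v)=v(\tfrac12+6H,0)-v(\tfrac12+7H,0) \tag{4.5}$$
for all affine $v$. By (M4), (4.5) then holds on every $\mathcal S_k$. We obtain $f$ by scaling a fixed function of mean zero. Thus $f$ does not depend on $n$, and Poincaré's inequality gives $\|u\|_1\le C$ independently of $H$.

Fix $k<n$, and write $U=u_k$ and $z=z_k$. Let $B_r$ be the part of $\overline\Omega$ within distance $r$ of $z$, and set
$$r_j=4^{1-j}H,\qquad E_j=\|\nabla U\|_{B_{r_j}}^2,\qquad\varepsilon_j=E_j-E_{j+1}.$$
Let $J$ be the largest index with $r_J\ge64h$, so that $0\le J\le\log_4n$.

Number the nodes on $\Gamma$ as $x_0<x_1<\cdots$, and put $\delta_i=U(x_{i+1})-U(x_i)$. Let $d_j$ be the value of $|\delta_i|$ on an edge containing $z+r_j/2$.

Testing with the nodal basis function $\phi_i$ of $x_i$ gives
$$\frac\sigma2(\delta_{i-1}+\delta_i)=(f,\phi_i)-D(U,\phi_i). \tag{4.6}$$
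Let $\omega_i$ be the support of $\phi_i$. At every interior node of $\Gamma$ to the left of $\tau_*$, (4.6) implies
$$\big||\delta_i|-|\delta_{i-1}|\big|\le|\delta_{i-1}+\delta_i|\le C\sigma^{-1}\|\nabla U\|_{\omega_i}. \tag{4.7}$$
By (M2), boundedly many nodes lie between $z+r_j/8$ and $z+r_j/2$. By (M1), their patches lie in $B_{r_j}\setminus B_{r_{j+2}}$. Hence
$$|d_{j+1}-d_j|\le C\sigma^{-1}(\varepsilon_j+\varepsilon_{j+1})^{1/2},\qquad0\le j<J. \tag{4.8}$$

The following lemma bounds the energy near $z$ in terms of the sawtooth amplitude.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that, for $\sigma\ge1$ and $0\le j<J$,*
$$E_{j+1}\le\tfrac14\sigma d_j^2+C_1\varepsilon_j. \tag{4.9}$$

*Proof.* For $r\in[r_j/3,2r_j/3]$, let $\mathcal C_r$ be the set of triangles meeting the curve at distance $r$ from $z$. By (M1), they lie in the annulus between the distances $r_{j+1}$ and $r_j$. Summing over the triangles in this annulus and using the Schwarz inequality, we get
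$$\int_{r_j/3}^{2r_j/3}\sum_{\tau\in\mathcal C_r}\|\nabla U\|_\tau\,dr\le\sum_\tau\operatorname{diam}(\tau)\|\nabla U\|_\tau\le Cr_j\varepsilon_j^{1/2}.$$
We can therefore choose $r$ so that the curve contains no node and
$$\sum_{\tau\in\mathcal C_r}\|\nabla U\|_\tau\le C\varepsilon_j^{1/2}. \tag{4.10}$$

Let $x_a,\dots,x_b$ be the nodes of $\Gamma$ in $B_r$, and let $w=U-U(x_a)$. The union of $\mathcal C_r$ is connected and contains $x_a$. The oscillation of $U$ on a triangle $\tau$ is at most $C\|\nabla U\|_\tau$. So (4.10) gives $|w|\le C\varepsilon_j^{1/2}$ on this union.

Let $v\in\mathcal S_k$ equal $w$ at the nodes in $B_r$ and zero at all other nodes. Then $\|\nabla v\|_\tau\le C\varepsilon_j^{1/2}$ for $\tau\in\mathcal C_r$. On every other triangle, $v=w$ or $v=0$, and $v=w$ on $B_{r_{j+1}}$. Using (4.10) again, we find
$$D(U,v)\ge E_{j+1}-C\varepsilon_j.$$
The boundary term telescopes. With $w_i=w(x_i)$, and since $w_a=0$,
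$$\int_\Gamma U_xv=\frac12\sum_{i=a}^bw_i(w_{i+1}-w_{i-1})=\frac12w_bw_{b+1}\ge-\frac18\delta_b^2.$$
As $A(U,v)=(f,v)=0$, we obtain $E_{j+1}\le\frac18\sigma\delta_b^2+C\varepsilon_j$. Finally, (4.7), (M1), and (M2) give $|\delta_b|\le d_j+C\sigma^{-1}\varepsilon_j^{1/2}$, and (4.9) follows. ∎

**Lemma 4.2.** *If $\sigma$ exceeds an absolute constant, then*
$$E_J\le\sigma d_J^2\qquad\text{and}\qquad d_J\ge c\sigma^{-1}n^{-C_0/\sigma}.$$

*Proof.* Let $[x_m,x_{m+1}]$ be the base of $\tau_*$, and let $E=\|U\|_1^2$. By (4.5), $E=A(U,U)=-\delta_m$. Equation (4.6) at $x_m$ therefore gives, for large $\sigma$,
$$\delta_{m-1}\ge E+\frac2\sigma-\frac C\sigma E^{1/2}\ge\frac12\Big(E+\frac2\sigma\Big)\ge\max\Big\{\frac1\sigma,\Big(\frac{2E}\sigma\Big)^{1/2}\Big\}.$$
Boundedly many nodes lie between $z+2H$ and $x_m$. So (4.7) yields $d_0\ge(1-C\sigma^{-1/2})\delta_{m-1}$. Thus $d_0\ge1/(2\sigma)$, and the inequality
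$$E_j\le\sigma d_j^2 \tag{4.11}$$
holds for $j=0$.

Suppose that (4.11) holds for some $j<J$. Since $\varepsilon_j=E_j-E_{j+1}$, Lemma 4.1 gives
$$E_{j+1}\le\frac{C_1+1/4}{C_1+1}\,\sigma d_j^2.$$
On the other hand, (4.8) gives $d_{j+1}\ge(1-C\sigma^{-1/2})d_j$. For large $\sigma$, these two inequalities imply (4.11) for $j+1$. Hence (4.11) holds for all $j\le J$.

We now sum (4.8) over $p$ successive indices. If $j+p\le J$, the Schwarz inequality and (4.11) give
$$d_j-d_{j+p}\le C\sigma^{-1}(2pE_j)^{1/2}\le C(p/\sigma)^{1/2}d_j.$$
So $d_{j+p}\ge d_j/2$ whenever $p\le p_0=\lfloor c\sigma\rfloor$. It follows that $d_J\ge2^{-1-J/p_0}d_0$, which proves the lemma. ∎

*Proof of Theorem 4.1.* Let $\delta(v)$ denote the increment of $v$ across the interval $e_k$. Boundedly many nodes lie between $e_k$ and $z+r_J/2$, and their patches lie in $B_{r_J}$. By (4.7) and Lemma 4.2,
$$|\delta(u_k)|\ge d_J-C\sigma^{-1}E_J^{1/2}\ge d_J/2. \tag{4.12}$$
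By (M3), the midpoint of $e_k$ is a node of $\mathcal T_{k+1}$, and its neighbors on $\Gamma$ are the endpoints of $e_k$. Applying (4.7) to $u_{k+1}$ at this node, we obtain
$$|\delta(u_{k+1})|\le C\sigma^{-1}\|\nabla u_{k+1}\|_{B_{r_J}}\le C\sigma^{-1/2}d_J+C\|u_{k+1}-u_k\|_1.$$
Also $|\delta(u_{k+1}-u_k)|\le C\|u_{k+1}-u_k\|_1$. For large $\sigma$, these three inequalities give $\|u_{k+1}-u_k\|_1\ge cd_J$. This proves (4.3) for every admissible $H$, and (a) is the case $H=1/16$.

For (b), we may assume that $\sigma_0\ge4C_0$. We concatenate such chains. The $s$th chain has $n_s$ steps and data $f_s$, and its value of $H$ is the value of $h$ in the preceding chain. The resulting meshes are nested, and $f_s$ is determined before $n_s$ is chosen.

For odd $s$, let $n_s$ run through $8,16,32,\dots$. Since the solution with data $f_s$ satisfies $\|u\|_1\le C$, (4.3) gives the bound on $\Lambda$.

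For even $s$, let $N_s(f)$ be the $\ell^q$ norm of the numbers $\|u_{k+1}-u_k\|_1$ in the $s$th chain. By (4.3), $N_s(f_s)\ge c\sigma^{-1}n_s^{C_0/\sigma}$. Choose $n_s$ so that this exceeds $s\|f_s\|_{C^s}$. The continuous seminorms $N_s$ on $C^\infty(\overline\Omega)$ are then not equicontinuous. By the Banach–Steinhaus theorem, $\sup_sN_s(f)=\infty$ for some $f$. ∎

*Remark 4.1.* In part (a), the matrix $\mathbf M$ of Remark 2.1 has order at most $Cn$ and condition number at most $1+\sigma$. Nevertheless, (2.2) gives $\|\mathbf U\|\ge c\sigma^{-1}n^{1/2-C_0/\sigma}$. The instability thus grows like a power of the number of unknowns.

*Remark 4.2.* In part (a), (4.12) shows that $|\nabla u_k|\ge c\sigma^{-1}n^{1-C_0/\sigma}$ on a triangle adjacent to $e_k$. The exact solution is fixed and is smooth in that region. So even local pointwise gradient bounds fail on these shape-regular meshes.

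## 5. Uniform meshes

Let $\mathcal T_j$ now be the mesh of squares of side $2^{-j}$, each cut by its rising diagonal, and let $\mathcal S_j$ be the corresponding space.

Let $\rho$ be the function of period one which equals $1$ on $(1/4,3/4)$ and $-1$ on the rest of $(0,1)$. It is orthogonal to affine functions on $(0,1)$. Consequently:

**(V)** The functions $\rho(2^jx)$ and $\rho(2^jy)$ have mean zero on every triangle of $\mathcal T_i$ if $i\le j$. They are constant on every triangle of $\mathcal T_i$ if $i\ge j+2$.

The stiffness matrix depends only on the means of the coefficient over the triangles. An oscillation in the coefficient can therefore be switched on at a prescribed level. Its effect is described by the classical formulas for laminates [16].

**Theorem 5.1.** *Let $\sigma>0$ and $q>2$, and let $\mathcal S$ be as in §4. There is a measurable scalar function $a(x)$, bounded above and below by positive constants, such that the form*
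$$A(u,v)=\int_\Omega a\nabla u\cdot\nabla v+\sigma\int_\Gamma u_xv\,dx$$
*satisfies $\Lambda(n)\ge cn^{1-2/q}$ for all $n$ on the uniform meshes. Moreover, $\sum_j\|u_{j+1}-u_j\|_1^q=\infty$ for some $u\in\mathcal S$.*

We shall arrange that each pair of refinements moves a singular point of the homogenized problem along $\Gamma$. Multiplying $A$ by a constant does not change $P_j$, and $a$ is at our disposal. We may therefore assume that $\sigma$ is so small that
$$\alpha=\frac4\pi\arctan\sigma\quad\text{satisfies}\quad0<\frac\alpha{1-\alpha}<\frac1q.$$
In this construction, constants may depend on $\sigma$.

We first work on the rectangle $R=(-2,2)\times(0,2)$. Put $\mu=\sigma^2$, and let $\bar a(x)=\mu^2$ for $x<0$ and $\bar a(x)=1$ for $x>0$. Define
$$B(u,v)=\int_R(\bar au_xv_x+u_yv_y)+\sigma\int_{y=0}u_xv\,dx.$$
Let $(r\sin\theta,r\cos\theta)$ equal $(x,y)$ for $x>0$ and $(x/\mu,y)$ for $x<0$. With $\psi=\arctan\sigma$, set
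$$W=r^\alpha\frac{\cos(\alpha\theta-\psi)}{\cos\psi}\quad(x>0),\qquad W=r^\alpha\frac{\sin(\alpha\theta+\psi)}{\sin\psi}\quad(x<0).$$
Then $W\in H^1(R)$, and $\bar aW_{xx}+W_{yy}=0$ in each quadrant. On $x=0$, both formulas give $W=y^\alpha$ and $\bar aW_x=\alpha\sigma y^{\alpha-1}$. Since $\alpha\pi/2=2\psi$, both give $W_y=\sigma W_x$ on $y=0$.

Let $V=\chi(x)\chi(y)W$, where $\chi\in C_0^\infty(-1,1)$ equals one near zero. Integration by parts gives
$$F(\phi):=B(V,\phi)=\int_Rg\phi+\int_{y=0}g_0\phi\,dx,$$
with $g$ bounded and $g_0=\sigma\chi'(x)W(x,0)$ smooth. Also $F(1)=0$.

Let $V_z$, $F_z$, and $B_z$ be the translates by $z\in[0,1]$ in the $x$ direction. For $0\le z\le 1$ and small $h>0$,
$$|F_z(\phi)-F(\phi)|\le Cz\|\nabla\phi\|_R,\qquad\|\partial_y(V_h-V)\|_R\ge ch^\alpha. \tag{5.1}$$
The first inequality follows from the formula for $F$ and Poincaré's inequality. For the second, restrict the norm to the half-disc of radius $2h$ about the origin and use the homogeneity of $W$. The resulting constant is positive because $W_y$ is unbounded only at the origin.

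Given $n$ and a power $h$ of $1/2$ with $nh\le1$, set $I_0=(-2,0)$ and $I_k=((k-1)h,kh)$ for $k\ge1$. For a large integer $j$, define
$$a(x)=1+\sqrt{1-\mu^2}\,\rho(2^{j+2k}x)\quad\text{on }I_k,\quad0\le k\le n, \tag{5.2}$$
and $a=1$ on $(nh,2)$. The next lemma is proved in the Appendix.

**Lemma 5.1.** *Let $\eta>0$. If $j$ is large enough, then for each $k=0,\dots,n$ there is a piecewise linear function $v_k$ on the uniform mesh of size $2^{-(j+2k+2)}$ with the following properties. It vanishes near the top and the vertical sides of $R$, and*
$$\|\partial_y(v_k-V_{kh})\|_R\le\eta,\qquad|A(v_k,\phi)-F_{kh}(\phi)|\le\eta\|\nabla\phi\|_R$$
*for all piecewise linear $\phi$ on the same mesh.*

*Proof of Theorem 5.1.* The forms and the Dirichlet integral are invariant under dilation. For each $n\ge1$, place a dilated copy of $R$ on the interval $(2^{-n-1},2^{-n})\subset\Gamma$. Define $a(x)$ on that interval by (5.2), with $h$ and $j$ depending on $n$. Set $a=1$ elsewhere.

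Fix $n$, and use the coordinates of its copy of $R$. Let $u$ be the solution with right-hand side $F$, so that $\|u\|_1\le C$. Let $U_k$ be its Galerkin approximation on the mesh of $v_k$. Coercivity, Lemma 5.1, and (5.1) give $\|U_k-v_k\|_1\le C(\eta+nh)$. Comparing derivatives with respect to $y$, we obtain
$$\|U_{k+1}-U_k\|_1\ge ch^\alpha-C(\eta+nh).$$
Take $h$ to be the largest power of $1/2$ with $nh^{1-\alpha}\le c_2$, where $c_2$ is a small constant. Take $\eta=nh$, and choose $j$ by the lemma. Then
$$\|U_{k+1}-U_k\|_1\ge cn^{-\alpha/(1-\alpha)},\qquad0\le k<n.$$
Each of these differences spans exactly two levels. Since $\alpha/(1-\alpha)<1/q$, the bound on $\Lambda$ follows. The $\ell^q$ norm of the differences is also unbounded on the unit ball of $\mathcal S$, and the Banach–Steinhaus theorem gives the last assertion. ∎

In the preceding examples, $\sigma$ is large relative to the ellipticity constant. Our last theorem shows that neither smallness nor continuity of the nonsymmetric part restores (1.2).

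**Theorem 5.2.** *Let $\mathcal S=H_0^1(\Omega)$ and $0<\epsilon_0\le1/4$. There is a continuous real matrix function $a$ on $\overline\Omega$, with $|a_{il}-\delta_{il}|\le\epsilon_0$, such that for the form $A(u,v)=\int_\Omega a\nabla u\cdot\nabla v$ on the uniform meshes,*
$$\sum_j\|u_{j+1}-u_j\|_1^2=\infty\quad\text{for some }u\in\mathcal S.$$

Let $e_1,e_2$ be the coordinate vectors. We need a second lemma, also proved in the Appendix.

**Lemma 5.2.** *Let $Q\subset\Omega$ be a dyadic square and $g\in L^2(Q)$. As $j\to\infty$, the $L^2(Q)$ distances of $g\rho(2^jx)e_1$ and of $g\rho(2^jy)e_2$ from $\nabla(\mathcal S_{j+2}\cap H_0^1(Q))$ tend to zero.*

*Proof of Theorem 5.2.* Fix $0<\epsilon\le\epsilon_0$ and an even positive integer $\ell$, and put $n=2^\ell$. Let $Q$ be a dyadic square whose concentric triple $3Q$ lies in $\Omega$. Call $\rho(2^ix)$ an $x$-sign and $\rho(2^iy)$ a $y$-sign, with exponent $i$.

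*The coefficient.* We use the following signs on $Q$, in this order:

- a $y$-sign $\lambda$, with period at most the side of $Q$;
- signs $b_1,\dots,b_\ell$, where $b_i$ is an $x$-sign for odd $i$ and a $y$-sign for even $i$;
- a $y$-sign $\kappa$;
- the pairs $s_k=\rho(2^{j+2k}x)$, $t_k=\rho(2^{j+2k}y)$, for $1\le k\le n$.

The exponents of $\lambda,b_1,\dots,b_\ell,\kappa$, followed by $j$, increase by at least two at each step. Thus $\lambda,b_1,\dots,b_\ell,\kappa$ are independent and have mean zero for the normalized measure on $Q$.

Let $\beta_i=(1+b_i)/2$ and $\nu=1+\sum_i2^{\ell-i}\beta_i$, so that $\nu$ is uniformly distributed on $\{1,\dots,n\}$. On the set $\{\nu=k\}$, define
$$a=\begin{pmatrix}1+\epsilon s_k&\epsilon\lambda s_k\\0&1\end{pmatrix}\ \text{ if }\kappa=1,\qquad a=\begin{pmatrix}1&-\epsilon t_k\\\epsilon t_k&1\end{pmatrix}\ \text{ if }\kappa=-1.$$
Set $a=I$ on $3Q\setminus Q$. Outside $3Q$ we assume only that $|a_{il}-\delta_{il}|\le\epsilon_0$.

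Let $m_k=j+2k+2$. By (V), the form on $\mathcal S_{m_k}$ is unchanged if, on $Q$, we replace $a$ by the matrix $a_k$ which equals $a$ where $\nu\le k$ and $I$ where $\nu>k$.

*The Galerkin solutions.* Let $\mathbb E_i$ be the conditional expectation given $b_1,\dots,b_i$. Set
$$T=\sum_{i\text{ odd}}(\mathbb E_i-\mathbb E_{i-1}),\qquad Y_k=\tfrac12\epsilon^2\lambda\,T\mathbf 1_{\nu\le k},$$
and define
$$\xi_k=\begin{cases}(Y_k,\ 1),&\nu>k,\\ (Y_k-\epsilon s_\nu(Y_k+\lambda),\ 1),&\nu\le k,\ \kappa=1,\\ (Y_k,\ 1-\epsilon t_\nu Y_k),&\nu\le k,\ \kappa=-1.\end{cases}$$
Direct multiplication gives $a_k\xi_k=(\Phi_k,1)$, where
$$\Phi_k=-\tfrac12\epsilon^2\lambda(I-T)\mathbf 1_{\nu\le k}-\mathbf 1_{\nu\le k}\Big[\epsilon^2\kappa\big(Y_k+\tfrac12\lambda\big)+\tfrac12\epsilon(1-\kappa)t_\nu\Big].$$

The field $\xi_k-e_2$ is a finite sum of terms of the two types in Lemma 5.2. In each term, $g$ is a function of earlier signs among $\lambda,b_1,\dots,b_\ell,\kappa$. On functions of $\nu$, we have $I-T=\mathbb E_0+\sum_{i\text{ even}}(\mathbb E_i-\mathbb E_{i-1})$. So $\Phi_ke_2$ is also such a sum, with every term of the second type.

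Given $\eta>0$, we can therefore choose the exponents one after another so that, for every $k=0,\dots,n$,
$$\|e_2+\nabla v_k-\xi_k\|_Q+\|\nabla\psi_k-\Phi_ke_2\|_Q\le\eta|Q|^{1/2}$$
for some $v_k,\psi_k\in\mathcal S_{m_k}\cap H_0^1(Q)$. In particular, $\Phi_ke_1$ is within $\eta|Q|^{1/2}$ of the field $(\partial_y\psi_k,-\partial_x\psi_k)$, which is orthogonal to all gradients.

Let $w$ be piecewise linear on the uniform mesh having $Q$ as one of its squares. We take $w=y-y_Q$ on $Q$, where $y_Q$ is the ordinate of the center, and $w=0$ at all other nodes. Let $u$ solve $A(u,\cdot)=D(w,\cdot)$, so that $\|u\|_1^2\le C|Q|$. For $\phi\in\mathcal S_{m_k}$,
$$|A(w+v_k,\phi)-D(w,\phi)|=\Big|\int_Q\big(a_k(e_2+\nabla v_k)-e_2\big)\cdot\nabla\phi\Big|\le C\eta|Q|^{1/2}\|\phi\|_1.$$

We now replace $a-I$ on $Q$ by a smooth, compactly supported matrix function with entries bounded by $\epsilon$. If the change is small enough in $L^2$, this residual bound persists, since there are only finitely many $v_k$ and their gradients are bounded. Coercivity then gives
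$$\|\nabla u_{m_k}-\xi_k\|_Q\le C\eta|Q|^{1/2}. \tag{5.3}$$

*The size of the differences.* Let $Z$ be the function which equals $T\mathbf 1_{\nu\le k}$ on $\{\nu=k\}$. On the set $\{\nu=k,\ \kappa=-1\}$, the second component of $\xi_k-\xi_{k-1}$ has modulus $\frac12\epsilon^3|Z|$.

On $\{\nu=k\}$, the function $\mathbb E_i\mathbf 1_{\nu\le k}$ equals
$$M_i=2^{i-\ell}+\sum_{m>i}2^{i-m}\beta_m.$$
Since $M_{i-1}=(\beta_i+M_i)/2$, we have $Z=\frac12\sum_{i\text{ odd}}(M_i-\beta_i)$. This is an affine function of the independent digits $\beta_m$, and each digit with even $m$ has coefficient at least $1/4$. Hence the mean of $Z^2$ is at least $\ell/128$.

For small enough $\eta$, (5.3) now yields
$$\sum_{k=1}^n\|u_{m_k}-u_{m_{k-1}}\|_1^2\ge c\epsilon^6\ell|Q|\ge c\epsilon^6\ell\|u\|_1^2.$$
Because $m_k-m_{k-1}=2$, a bound of the same form holds for the sum over consecutive levels.

Finally, we carry out this construction on a sequence of squares shrinking to a point, with disjoint triples, and set $a=I$ elsewhere. We choose the parameters so that $\epsilon\to0$ and $\epsilon^6\ell\to\infty$. Then $a$ is continuous and $\Lambda$ is unbounded. The Banach–Steinhaus theorem provides $u$. ∎

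## 6. Appendix

Both lemmas follow from the explicit corrector of a laminate, which is piecewise linear on our meshes.

*Proof of Lemma 5.2.* By density, we may take $g\in C_0^\infty(Q)$. Let $p(x)=\int_0^x\rho(2^js)\,ds$. Then $|p|\le2^{-j}$, $|p'|=1$, and $p$ is affine on each triangle of $\mathcal T_{j+2}$. The second derivatives of $gp$ on these triangles are therefore bounded independently of $j$. So the nodal interpolant of $gp$ has gradient $gp'e_1+O(2^{-j})$. The other direction is the same. ∎

*Proof of Lemma 5.1.* Fix $k$, and take $j$ with $2^{-j}\le h$. Let $a_k=a$ for $x<kh$ and $a_k=1$ for $x>kh$, and put $\bar a_k(x)=\bar a(x-kh)$. By (V), we may replace $a$ by $a_k$ on the mesh in question.

Choose a smooth function $w$ which vanishes near the top and the vertical sides of $R$, satisfies $w_y=0$ near $y=0$, and is close to $V_{kh}$ in $H^1(R)$. Since $F_{kh}=B_{kh}(V_{kh},\cdot)$, it suffices to find $v_k$ such that $\partial_y(v_k-w)$ and the functional $A(v_k,\cdot)-B_{kh}(w,\cdot)$ tend to zero in norm as $j\to\infty$.

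On each period to the left of $kh$, the function $a_k$ has arithmetic mean $1$ and harmonic mean $\mu^2$. Hence the functions
$$p(x)=\int_{-2}^x\Big(\frac{\bar a_k}{a_k}-1\Big),\qquad\tilde p(x)=\int_{-2}^x(a_k-1)$$
are $O(2^{-j})$. They are also uniformly Lipschitz and affine on each triangle.

Let $v_k$ be the nodal interpolant of $w+pw_x$. As in the preceding proof,
$$\nabla v_k=\Big(\frac{\bar a_k}{a_k}w_x,\ w_y\Big)+O(2^{-j}).$$
This gives the assertion about $\partial_yv_k$. It also shows that
$$A(v_k,\phi)-B_{kh}(w,\phi)=\int_R\tilde p'w_y\phi_y+\sigma\int_{y=0}(v_k-w)_x\phi\,dx+O(2^{-j})\|\nabla\phi\|_R.$$

Since $\tilde pw_y$ has compact support in $R$, the first integral equals $\int_R\tilde p\,(w_{yy}\phi_x-w_{xy}\phi_y)$. This is $O(2^{-j})\|\nabla\phi\|_R$.

The trace of $v_k-w$ on $y=0$ is $O(2^{-j})$ and uniformly Lipschitz. Its extension by the factor $\max(0,1-2^jy)$ has Dirichlet integral $O(2^{-j})$. By (4.2), applied on $R$, the second integral is $O(2^{-j/2})\|\nabla\phi\|_R$. ∎
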